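# A Short Proof of Consistent Estimation for Bounded Ergodic Systems with Absolutely Continuous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown measurable map $F$ is to be estimated from one realization of the recursion $X_{i+1}=F(X_i)+Z_{i+1}$, driven by i.i.d. noise with mean zero. A theorem of Nobel states that a single sequence of estimates is strongly $L_2$-consistent whenever the process is bounded, stationary and ergodic and the noise has a density. A short proof is given under the same hypotheses. The estimate is the least squares fit to $k^3$ transitions among at most $k$ functions from a fixed list, and its analysis needs only the ergodic theorem and a second moment bound. For bounded stationary ergodic systems with arbitrary or absent noise, a variant is consistent if the stationary distribution is comparable, with a known constant, to a known reference measure.

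## 1 Introduction

Many physical systems can be modelled by the repeated action of a nonlinear map, with a random disturbance added at each step. When the map is unknown, a natural way to recover it is to compare candidate maps by how well they predict each observed state from the one before.

If the system is ergodic, the average prediction error of any one candidate converges to its expectation. A nonparametric method must admit more candidates as the sample grows, and the ergodic theorem gives no indication of how quickly this may be done. The obstacle is a real one: no regression scheme is consistent for all stationary ergodic processes [11].

### 1.1 Overview

Nobel [12, Theorem 2] showed that the obstacle can be overcome for bounded stationary ergodic systems whose additive noise has a density. The map need only be measurable, and no mixing rate is assumed. His proof, the only one known to us, combines three results:

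1. a variant of the adaptive histogram theorem of Nobel and Adams [13], which requires consistent estimates of the stationary density and of the noise variance;
2. the $L_1$-consistency of recursive kernel density estimates, due to Györfi and Masry [6];
3. the consistency of a histogram estimate of the noise variance, proved using martingale convergence, a division of the cells by occupation counts, and Hoeffding's inequality.

The proof given here uses none of these. It rests on the observation that, when the noise has a density, $k^3$ transitions suffice to estimate $k$ uniformly bounded expectations simultaneously, with error tending to zero, however slowly the ergodic averages converge (Lemma 1). The growth of the list of candidates can therefore be fixed in advance, and least squares is consistent.

The ingredients have precedents. Least squares over growing classes is the method of sieves; see Grenander [3] and Györfi *et al.* [5]. Lemma 1 splits a sum into conditionally centered terms and an average of conditional densities. This device comes from the work of Györfi [4], Delecroix [2], and Györfi and Masry [6] on kernel estimates for ergodic processes. The average in question is the look-ahead estimator of Henderson and Glynn [8], whose $L_1$-consistency was studied by Stachurski and Martin [14]. The simplification here comes from applying the device directly to prediction errors, so that neither the density nor the noise variance has to be estimated first.

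In related work, Steinwart, Hush and Scovel [15] and Hanneke [7] prove consistency of risk minimization methods for very general processes, with tuning sequences that depend on the process. Yakowitz [16] studies nearest neighbor regression for recurrent Markov chains. Yakowitz *et al.* [17] treat stationary ergodic processes whose regression function has a known Lipschitz bound. Kachaiev, Villa and Rosasco [9] obtain consistency and finite sample bounds for least squares under uniform geometric ergodicity.

### 1.2 Outline

Section 2 describes the model and Section 3 the estimates. Nobel's theorem is stated and proved in Section 4. Section 5, which is not needed for that proof, uses the same list of candidates to recover his results on the noise variance and on systems with a known reference measure.

## 2 The Dynamical Noise Model

Let $\|\cdot\|$ be the Euclidean norm, and write $\|g\|_\infty=\sup_x\|g(x)\|$ for $g:\mathbb R^d\to\mathbb R^d$.

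**Definition:** A process $X_0,X_1,\ldots\in\mathbb R^d$ is a *dynamical noise process* if

$$X_{i+1}=F(X_i)+Z_{i+1},\qquad i\ge0, \tag{1}$$

for a Borel map $F:\mathbb R^d\to\mathbb R^d$ and an i.i.d. sequence $Z_1,Z_2,\ldots$ that has mean zero and is independent of $X_0$.

The processes considered below are stationary and ergodic. By the ergodic theorem, $n^{-1}\sum_{i=1}^n h(X_i,X_{i+1})\to Eh(X_0,X_1)$ with probability one whenever $h(X_0,X_1)$ is integrable. They are also *bounded*, meaning that $L=\operatorname{ess\,sup}\|X_0\|$ is finite. Let $\mu$ be the distribution of $X_0$ and let $\sigma^2=E\|Z_1\|^2$. Since $F(X_i)=E(X_{i+1}\mid X_i)$, with probability one

$$\|F(X_i)\|\le L\quad\text{and}\quad\|Z_{i+1}\|\le 2L. \tag{2}$$

The bound $L$, the measure $\mu$ and the noise distribution are all unknown.

## 3 Least Squares Estimation from a Finite List

**Candidate Maps:** Fix a sequence $g_1=0,g_2,g_3,\ldots$ that is dense, in the norm $\|\cdot\|_\infty$, in the separable space $C_c$ of compactly supported continuous maps from $\mathbb R^d$ to $\mathbb R^d$.

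**Description of Estimates:** For $k\ge1$ define

$$J_k=\Big\{j\le k:\ \|g_j\|_\infty<1+\max_{i\le k}\|X_i\|\Big\},\qquad R_k(j)=\frac1{k^3}\sum_{i=1}^{k^3}\|X_{i+1}-g_j(X_i)\|^2 .$$

The set $J_k$ always contains 1. Let $j_k$ be the least index minimizing $R_k$ over $J_k$. Put $\hat F_1=\hat F_2=0$ and

$$\hat F_n=g_{j_k}\qquad\text{for }\ k^3+2\le n<(k+1)^3+2. \tag{3}$$

Then $\hat F_n(u)$ is a Borel function of $u$ and $X_0,\ldots,X_{n-1}$, and this function does not depend on the process.

For a bounded stationary ergodic dynamical noise process, set

$$J=\{j:\|g_j\|_\infty<L+1\},\qquad e_j=\int\|g_j-F\|^2\,d\mu .$$

Three elementary facts will be used.

**(a)** *With probability one the sets $J_k$ increase to $J$.* This holds because, by ergodicity, $\max_{i\le k}\|X_i\|$ increases to $L$.

**(b)** *For each $j$, $E\|X_1-g_j(X_0)\|^2=\sigma^2+e_j$.* Indeed $X_1-g_j(X_0)=Z_1+(F-g_j)(X_0)$, and $Z_1$ is centered and independent of $X_0$.

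**(c)** *The infimum of $e_j$ over $j\in J$ is zero.* To see this, approximate $F$ in $L_2(\mu)$ by an element of $C_c$, and project its values onto the closed ball of radius $L$ about the origin. The result is still in $C_c$, and by (2) it is no farther from $F$. It is a uniform limit of candidates $g_j$, which eventually have norm less than $L+1$.

## 4 Ergodic Systems with Absolutely Continuous Noise

The following is Theorem 2 of [12], with (3) supplying the estimates whose existence is asserted there.

**Theorem 1** *For every bounded stationary ergodic dynamical noise process such that $Z_1$ has a density with respect to Lebesgue measure, the estimates (3) satisfy*

$$\int\|\hat F_n-F\|^2\,d\mu\to0$$

*with probability one as $n\to\infty$.*

### 4.1 Proof of Theorem 1

The density of the noise enters only through the next lemma, which is proved after the theorem.

**Lemma 1** *Let $\{X_i\}$ be a stationary ergodic dynamical noise process such that $Z_1$ has a density. For any $C<\infty$ and any Borel functions $h_1,h_2,\ldots:\mathbb R^d\times\mathbb R^d\to[0,C]$,*

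$$\Delta_k=\max_{j\le k}\left|\frac1{k^3}\sum_{i=1}^{k^3}h_j(X_i,X_{i+1})-Eh_j(X_0,X_1)\right|\to0$$

*with probability one as $k\to\infty$.*

**Proof of Theorem 1:** Apply the lemma to $h_j(x,y)=\min\{\|y-g_j(x)\|^2,\,(2L+1)^2\}$. The truncation has no effect when $j\in J$ and $\|y\|\le L$. Hence by (a) and (b), with probability one,

$$|R_k(j)-\sigma^2-e_j|\le\Delta_k\qquad\text{for all } k\ge 1 \text{ and } j\in J_k .$$

Fix $j\in J$. For large $k$ one has $j\in J_k$, so that $R_k(j_k)\le R_k(j)$ and therefore

$$e_{j_k}\le e_j+2\Delta_k .$$

Thus $\limsup_k e_{j_k}\le\inf_{j\in J}e_j$, which is zero by (c). ♣

**Proof of Lemma 1:** Let $q:\mathbb R^d\to[0,\infty)$ be a Borel density of $Z_1$. By (1), the conditional density of $(X_i,X_{i+1})$ given $X_0,\ldots,X_{i-1}$ is

$$p_i(x,y)=q(x-F(X_{i-1}))\;q(y-F(x)).$$

Consequently $p(x,y)=Ep_1(x,y)$ is a density of $(X_1,X_2)$, and by stationarity of $(X_0,X_1)$. Define

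$$\bar p_k=\frac1{k^3}\sum_{i=1}^{k^3}p_i,\qquad D_{i,j}=h_j(X_i,X_{i+1})-\int h_j\,p_i,\qquad S_{k,j}=\frac1{k^3}\sum_{i=1}^{k^3}D_{i,j},$$

where integrals are with respect to Lebesgue measure on $\mathbb R^{2d}$. The $j$'th difference in the definition of $\Delta_k$ equals $S_{k,j}+\int h_j(\bar p_k-p)$, so

$$\Delta_k\le\max_{j\le k}|S_{k,j}|+C\int|\bar p_k-p| . \tag{4}$$

Consider the first term. The variable $D_{i,j}$ is at most $C$ in absolute value, is a function of $X_0,\ldots,X_{i+1}$, and has conditional mean zero given $X_0,\ldots,X_{i-1}$. Hence $ED_{i,j}D_{l,j}=0$ when $|i-l|\ge2$, which gives $ES_{k,j}^2\le3C^2/k^3$ and

$$E\sum_{k=1}^\infty\sum_{j=1}^kS_{k,j}^2\le\sum_{k=1}^\infty\frac{3C^2}{k^2}<\infty . \tag{5}$$

The double series is therefore finite with probability one, and so $\max_{j\le k}|S_{k,j}|\to0$.

For the second term, fix $(x,y)$ with $p(x,y)<\infty$. Then $p_i(x,y)$ is a fixed integrable function of $X_{i-1}$, and the ergodic theorem gives $\bar p_k(x,y)\to p(x,y)$ with probability one. By Fubini's theorem, with probability one $\bar p_k\to p$ Lebesgue almost everywhere. Both are probability densities, so dominated convergence yields

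$$\int|\bar p_k-p|=2\int(p-\bar p_k)_+\to0$$

(this is Scheffé's argument). Thus both terms in (4) tend to zero with probability one. ♣

**Remark:** Additivity of the noise is not essential. Let $\{X_i\}$ be a bounded stationary ergodic Markov chain in $\mathbb R^d$ with a jointly measurable transition density $r(x,y)$ relative to some $\sigma$-finite measure $\lambda$, which need not be known. Put $F(x)=E(X_1\mid X_0=x)$ and $\sigma^2=E\|X_1-F(X_0)\|^2$. Facts (a)–(c) still hold, and the proof of Lemma 1 applies with $p_i(x,y)=r(X_{i-1},x)\,r(x,y)$ and integrals taken against $\lambda\times\lambda$. The estimates (3) are therefore consistent for these chains as well.

## 5 Ergodic Systems with Arbitrary Noise

In this section the noise need not have a density, and it may vanish. The results below recover, for stationary ergodic processes, the propositions in Sections 4 and 5 of [12]. That paper's extensions to non-stationary measurements and its theorems on general regression are not treated here.

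### 5.1 The Noise Variance

**Proposition 1** *For every bounded stationary ergodic dynamical noise process, $R_k(j_k)\to\sigma^2$ with probability one.*

**Proof:** By the ergodic theorem and (b), $R_k(j)\to\sigma^2+e_j$ for every $j$. Facts (a) and (c) then give $\limsup_kR_k(j_k)\le\sigma^2$.

For the lower bound let $D_{i,j}=\langle Z_{i+1},F(X_i)-g_j(X_i)\rangle$ for $j\in J$, and $D_{i,j}=0$ otherwise. These variables have the three properties used to derive (5), with $C=2L(2L+1)$. Their averages $S_{k,j}$ therefore satisfy $\max_{j\le k}|S_{k,j}|\to0$ with probability one. Expanding the square in $R_k$ gives

$$R_k(j_k)\ge\frac1{k^3}\sum_{i=1}^{k^3}\|Z_{i+1}\|^2-2\max_{j\le k}|S_{k,j}|,$$

and the right side tends to $\sigma^2$ by the strong law of large numbers. ♣

### 5.2 Use of a Reference Measure

**Definition:** Following [12], for a probability measure $\mu_0$ on $\mathbb R^d$ and $M\ge1$, write $\mu\in\mathcal D(\mu_0,M)$ if $\mu$ and $\mu_0$ have the same null sets and $\int(d\mu_0/d\mu)\,d\mu_0\le M^2$.

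**Proposition 2** *Given $\mu_0$ and $M$, there are estimates $\tilde F_n$ based on $X_0,\ldots,X_{n-1}$ such that $\int\|\tilde F_n-F\|^2d\mu\to0$ with probability one for every bounded stationary ergodic dynamical noise process with $\mu\in\mathcal D(\mu_0,M)$.*

The proof compares distances between candidates with their estimated errors. This idea is taken from Adams and Nobel [1, 13], and is akin to the selection rule of Lepskii [10].

**Proof:** Let $\rho(g,g')=\int\|g-g'\|\,d\mu_0$. By the Cauchy–Schwarz inequality,

$$\rho(g_j,F)=\int\|g_j-F\|\,\frac{d\mu_0}{d\mu}\,d\mu\le Me_j^{1/2}. \tag{6}$$

For $j\in J_k$ put $\hat e_{k,j}=R_k(j)-R_k(j_k)\ge0$. Let $a_k$ be the least index $a\in J_k$ minimizing

$$T_k(a)=\sum_{j\in J_k}2^{-j}\Big(\rho(g_a,g_j)-M\hat e_{k,j}^{\,1/2}\Big)_+ ,$$

and define $\tilde F_n$ as in (3), with $a_k$ in place of $j_k$.

By (a), the ergodic theorem and Proposition 1, with probability one $J_k$ increases to $J$ and $\hat e_{k,j}\to e_j$ for every $j\in J$. Work on this event, and fix $a\in J$. The $j$'th term of $T_k(a)$ is at most $2^{-j}(2L+2)$, and (6) gives $\rho(g_a,g_j)-Me_j^{1/2}\le Me_a^{1/2}$. By dominated convergence,

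$$\limsup_kT_k(a_k)\le\lim_kT_k(a)\le Me_a^{1/2}.$$

It follows from (c) that $T_k(a_k)\to0$. For each $j\in J$ the $j$'th term of this sum then tends to zero, and so by (6)

$$\limsup_k\rho(g_{a_k},F)\le\limsup_k\rho(g_{a_k},g_j)+\rho(g_j,F)\le2Me_j^{1/2}.$$

Another use of (c) shows that $g_{a_k}\to F$ in $L_1(\mu_0)$. As $\mu\ll\mu_0$, convergence holds in $\mu$-measure. Since $\|g_{a_k}-F\|\le2L+1$ $\mu$-almost everywhere, it also holds in $L_2(\mu)$. ♣

Boundedness is automatic when $\mu_0$ has compact support. Taking $Z_i=0$ and $X_0$ with distribution $\mu$ gives the noiseless case.

**Corollary 1** *Let $\mu_0$ have compact support, let $\mu\in\mathcal D(\mu_0,M)$, and let $F$ be an ergodic $\mu$-preserving Borel map. For $\mu$-almost every $x$, the estimates $\tilde F_n$ computed from $x,Fx,\ldots,F^{n-1}x$ converge to $F$ in $L_2(\mu)$.*
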